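# Exact Recovery in Convex LRMR based Passive SAR Imaging via a Vandermonde Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passive synthetic aperture radar (SAR) can image a scene by correlating the echoes recorded at two moving receivers. The correlations are linear in a rank-one matrix formed from the reflectivity, which leads to a convex low-rank matrix recovery (LRMR) problem. Mason and Yazıcı showed that this problem recovers the scene exactly as the center frequency tends to infinity. Their argument combines the method of stationary phase with the restricted isometry property (RIP).

In this paper, we prove their theorem using the definition of the derivative and the Vandermonde determinant. At high frequency, a block of closely spaced slow-time samples of the forward model tends to a Vandermonde matrix after column scaling. Hence the convex problem has only one feasible point. The proof uses weaker hypotheses than the original and applies directly to sampled data. A second use of the same determinant gives exact recovery at every center frequency, with sample sizes independent of that frequency. We also determine when the argument gives recovery from phaseless data.

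## I. Introduction

A passive SAR system has no transmitter of its own and relies on illumination already present in its environment. Mason, Son and Yazıcı [2] proposed to cross-correlate the signals at two receivers and to treat the outer product of the reflectivity with itself as the unknown. This matrix is called the *Kronecker scene*. The data depend on it linearly, and it can be sought by nuclear-norm minimization.

The main theorem of Mason and Yazıcı [1, Theorem 7] states that this minimization is exact in the high-frequency limit. Their proof has five steps:

1. Replace the entries of the Gram matrix of the forward model by integrals.
2. Bound the phases of these integrals from below using the pixel spacing.
3. Approximate the amplitudes in the far field.
4. Apply the method of stationary phase to deduce the RIP.
5. Invoke the recovery theorem of Recht, Fazel and Parrilo [3].

We know of no other proof of this theorem. Its closest predecessor is the analysis of intensity-only array imaging by Chai, Moscoso and Papanicolaou [4]. Later guarantees for interferometric imaging [5], [6] concern a non-convex algorithm and also rest on restricted isometry estimates, obtained in [6] for stationary receivers.

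In this paper, we replace all five steps with one limit. Over a slow-time window of length proportional to the wavelength, each column of the forward model becomes a pure exponential in the high-frequency limit. Its rate is a difference of Doppler shifts. Distinct exponentials are linearly independent, so the forward model is injective.

The ingredients are familiar. Separating exponentials by a Vandermonde matrix is the basis of Prony's method, which is used for Doppler estimation in [7] and for SAR in [8]. Doppler differences are used to form passive SAR images in [9]. Demanet and Hand [10] showed, for phase retrieval, that the constraints alone can determine a lifted unknown. Injectivity is also implicit in [1], whose isometry calculation makes no use of rank. Our contribution is the direct proof of injectivity, together with its extension to all center frequencies.

Section II describes the forward model, and Section III states the optimization problems. Section IV gives the recovery guarantees. Section V treats phaseless imaging, and Section VI examines the assumptions. Section VII verifies them for the geometry simulated in [1], and Section VIII concludes. **The complete proof of the main theorem is Appendix A.** The other appendices prove additional results.

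**Table I: Notation**

| Symbol | Description |
|---|---|
| $\omega_c$, $B$ | Center frequency and bandwidth |
| $\nu\in\Omega=[-B/2,B/2]$ | Baseband frequency |
| $s\in S=[s_a,s_b]$ | Slow-time |
| $\boldsymbol\gamma_1,\boldsymbol\gamma_2$, $\mathbf y$ | Receiver trajectories and transmitter location |
| $\mathbf x_1,\dots,\mathbf x_N$ | Pixel locations |
| $j=(k,k')$ | One of the $n=N^2$ ordered pixel pairs |
| $\tau_j$, $a_j$, $b_j$ | Delay, spreading factor and waveform factor |
| $\tilde{\boldsymbol\rho}$, $\boldsymbol\rho^\star$ | True reflectivity and Kronecker scene |
| $M$, $P$ | Numbers of frequency and slow-time samples |

## II. Passive Imaging Forward Model

We use the model of [1]. The scene consists of distinct pixels $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^3$ with reflectivity vector $\tilde{\boldsymbol\rho}\in\mathbb C^N$. Its Kronecker scene is $\boldsymbol\rho^\star=\tilde{\boldsymbol\rho}\tilde{\boldsymbol\rho}^H$. The trajectories $\boldsymbol\gamma_i:S\to\mathbb R^3$ are continuously differentiable and avoid the pixels.

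### A. Model for Correlated Measurements

Let $c_0$ be the wave speed and $\hat{\mathbf y}=\mathbf y/|\mathbf y|$. For a pair $j=(k,k')$, define

$$
\begin{aligned}
\tau_j(s)&=\frac{|\mathbf x_k-\boldsymbol\gamma_1(s)|-|\mathbf x_{k'}-\boldsymbol\gamma_2(s)|+\hat{\mathbf y}\cdot(\mathbf x_k-\mathbf x_{k'})}{c_0},\\
a_j(s)&=\frac{1}{(4\pi)^2|\mathbf y|^2\,|\mathbf x_k-\boldsymbol\gamma_1(s)|\,|\mathbf x_{k'}-\boldsymbol\gamma_2(s)|},\\
b_j(\nu)&=J_1(\nu,\mathbf x_k)\,J_2^*(\nu,\mathbf x_{k'}).
\end{aligned}
\tag{1}
$$

The functions $J_i$ describe the waveform and the beam patterns. As in the analysis in [1, Section IV], they are expressed in baseband. Set

$$
g_j(\omega,s)=a_j(s)\,e^{-\mathrm i\omega\tau_j(s)}. \tag{2}
$$

For an $N\times N$ matrix $\boldsymbol\rho$ with entries $\rho_j$, the forward map is

$$
\mathcal F[\boldsymbol\rho](\nu,s)=\sum_j g_j(\omega_c+\nu,s)\,b_j(\nu)\,\rho_j. \tag{3}
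$$

### B. Discretized Model

Let $\nu_m=-B/2+(m-1)B/M$ and $\omega_m=\omega_c+\nu_m$ for $m=1,\dots,M$. Let $s_1,\dots,s_P$ be a uniform grid on $S$. Sampling (3) gives the $MP\times n$ matrix

$$
[\mathbf F]_{(m,p),j}=g_j(\omega_m,s_p)\,b_j(\nu_m). \tag{4}
$$

With a bar denoting vectorization, the data are $\bar{\mathbf d}=\mathbf F\bar{\boldsymbol\rho}^\star$.

## III. LRMR based Image Reconstruction

We keep the numbering of [1] for the rank, nuclear-norm and trace problems:

$$
\begin{aligned}
\mathrm P_1:&\quad\text{minimize }\operatorname{rank}(\boldsymbol\rho)&&\text{s.t. }\mathbf F\bar{\boldsymbol\rho}=\bar{\mathbf d},\\
\mathrm P_2:&\quad\text{minimize }\|\boldsymbol\rho\|_*&&\text{s.t. }\mathbf F\bar{\boldsymbol\rho}=\bar{\mathbf d},\\
\mathrm P_3:&\quad\text{minimize }\operatorname{Tr}[\boldsymbol\rho]&&\text{s.t. }\mathbf F\bar{\boldsymbol\rho}=\bar{\mathbf d},\ \boldsymbol\rho\succeq0.
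\end{aligned}
$$

Recovery is *exact* when $\boldsymbol\rho^\star$ is the unique solution. Factoring this solution gives the locations and amplitudes of all scatterers, up to one common phase that correlations cannot detect.

If $\mathbf F$ is injective, then $\boldsymbol\rho^\star$ is the only feasible point of each problem, and all three are exact. We need no other fact about them.

## IV. Performance Guarantees for LRMR based Passive SAR Imaging

Theorem 7 of [1] asserts that $\mathrm P_2$ is exact as $\omega_c\to\infty$, given sufficiently many samples. Its hypotheses are those of Lemmas 5 and 6 there. They include flat ground, a minimum pixel spacing, distant receivers, and derivative bounds on an auxiliary integral. We use none of these four. We keep only the following weakened forms of the remaining two.

**(A1)** Each $b_j$ is nowhere zero on some interval $\Omega_j\subset\Omega$ of positive length.

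**(A2)** At some interior point $s_0$ of $S$, the $n$ numbers $\dot\tau_j(s_0)$ are distinct.

Assumption (A1) follows from the condition $0<\int_\Omega|b_j|^2\,d\nu<\infty$ in [1, Lemma 6]. This integral stands for a limit of sample sums, so we read it as a Riemann integral. Some lower Darboux sum is then positive, which gives $\Omega_j$. The Lebesgue reading, for unsampled data, is covered at the end of Appendix A.

Assumption (A2) follows from the non-degeneracy condition that closes the statement of [1, Lemma 6], and on which the stationary phase formula depends. That condition requires $\ddot\theta\ne0$ wherever $\dot\theta=0$, where $\theta$ equals $c_0(\tau_j-\tau_{j'})$ up to a constant and $j\ne j'$. The zeros of each $\dot\theta$ are then isolated, hence finite in number on $S$. Any interior $s_0$ outside these finitely many points satisfies (A2).

For $\mathbf t=(t_0,\dots,t_{n-1})\in S^n$, define the $n\times n$ matrix

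$$
\mathbf G(\omega,\mathbf t)=\big[g_j(\omega,t_q)\big]_{q,j}. \tag{5}
$$

**Lemma 1.** *Assume (A2). There is an $\omega_0>0$ with the following property. For each $\omega\ge\omega_0$ and all sufficiently large $P$, the matrix $\mathbf G(\omega,\mathbf t)$ is invertible for some tuple $\mathbf t$ of slow-time samples.*

*Proof.* See Appendix A-1.

The lemma yields the main theorem of [1].

**Theorem 2.** *Assume (A1) and (A2), and let $M$ be large enough that every $\Omega_j$ contains a frequency sample. For each $\omega_c\ge\omega_0+B/2$ and all sufficiently large $P$, the matrix $\mathbf F$ is injective. Consequently, $\mathrm P_2$ recovers every scene exactly, as do $\mathrm P_1$ and $\mathrm P_3$.*

*Proof.* See Appendix A-2.

In Theorem 2, the number of slow-time samples may depend on $\omega_c$, as it does when sums are replaced by integrals in [1]. The next theorem allows the samples to be fixed before $\omega_c$ is chosen. It also removes the high-frequency requirement.

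**Theorem 3.** *Assume (A1) and (A2). There are $M_0$ and $P_0$, independent of $\omega_c$, such that $\mathbf F$ is injective for all $M\ge M_0$, all $P\ge P_0$ and every $\omega_c$.*

*Proof.* See Appendix B.

## V. Phaseless Passive Imaging and Exact Recovery

If $\boldsymbol\gamma_1=\boldsymbol\gamma_2$, every diagonal delay $\tau_{(k,k)}$ vanishes, and (A2) fails for $N\ge2$. Consider the unit-amplitude model $a_j\equiv b_j\equiv1$ used in the simulations of [1]. The $N$ diagonal columns of $\mathbf F$ then coincide. Our argument still determines the off-diagonal entries and the trace of the Kronecker scene. Whether positive semi-definiteness determines the rest depends on the scene.

**Theorem 4.** *Let $N\ge2$, $\boldsymbol\gamma_1=\boldsymbol\gamma_2$ and $a_j\equiv b_j\equiv1$. Suppose the numbers $\dot\tau_{(k,k')}(s_0)$ with $k\ne k'$ are distinct at some interior $s_0$. For all sufficiently large $M$ and $P$, and every $\omega_c$, problem $\mathrm P_3$ is exact if and only if*

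$$
|\tilde\rho_k|\le\sum_{l\ne k}|\tilde\rho_l|\qquad\text{for all }k. \tag{6}
$$

*Proof.* See Appendix C.

Inequality (6) is the classical balance condition for recovering a rank-one matrix from its off-diagonal entries. It goes back to Ledermann, to Grone et al., and to Delorme and Poljak; see [11, Section 3.2]. In this amplitude model, the phaseless statement [1, Theorem 8] therefore needs a condition on the scene. For example, a single unit scatterer produces data identically equal to one, wherever it is located.

## VI. Discussion

A geometric hypothesis such as (A2) cannot be omitted, here or in [1]. Take flat ground and $J_1=J_2=1$, and place the transmitter and both trajectories in one vertical plane. Two pixels that are mirror images in this plane give identical data as unit point targets. This happens at every frequency, regardless of the pixel spacing and the receiver ranges. In [1], it is the non-degeneracy condition that excludes this example.

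On the other hand, (A2) holds for almost all receiver velocities. Fix receiver positions $\boldsymbol\gamma_i(s_0)$ above flat ground, and let $\mathbf u_{ik}$ be the unit vector from $\mathbf x_k$ toward $\boldsymbol\gamma_i(s_0)$. At $s_0$,

$$
c_0\big(\dot\tau_{(k,k')}-\dot\tau_{(l,l')}\big)
=(\mathbf u_{1k}-\mathbf u_{1l})\cdot\dot{\boldsymbol\gamma}_1-(\mathbf u_{2k'}-\mathbf u_{2l'})\cdot\dot{\boldsymbol\gamma}_2. \tag{7}
$$

For each $i$, the vectors $\mathbf u_{ik}$ are distinct and point upward, so their horizontal components are distinct. If $(k,k')\ne(l,l')$, then (7) is a non-zero linear form in the velocities, even for level flight. Thus (A2) holds outside finitely many hyperplanes of velocities.

Like [1, Theorem 7], our theorems concern noiseless data, a fixed set of pixels and sufficiently dense sampling. Injectivity requires $MP\ge N^2$, as does the approximate isometry on all matrices asserted in [1]. Underdetermined sampling is a different question, studied for stationary receivers in [6]. Pixel spacing and center frequency still affect the conditioning of $\mathbf F$, and we make no claim about resolution in noise.

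## VII. Example: A Circular Aperture

The simulations in [1] use a square grid with 10 m spacing and two receivers on a common circle, offset by $\pi/4$. For this geometry, (A2) can be checked exactly.

**Lemma 5.** *Let $\boldsymbol\gamma_1(s)=(R\cos s,R\sin s,Z)$ with $R,Z>0$, and let $\boldsymbol\gamma_2(s)=\boldsymbol\gamma_1(s+\pi/4)$. Suppose the pixels lie at height zero, have rational coordinates and satisfy $|\mathbf x_k|<R$. Then (A2) holds on every slow-time interval of positive length.*

*Proof.* See Appendix D.

A flat spectrum with isotropic antennas satisfies (A1). Given sufficiently many samples, Theorem 3 therefore guarantees exact recovery in this geometry at both center frequencies used in [1], 760 MHz and 2 GHz.

## VIII. Conclusion

We proved the exact recovery theorem for convex LRMR based passive SAR imaging by finding a Vandermonde matrix as a limit of blocks of the forward model. The proof requires no oscillatory integral estimate and no low-rank recovery theorem. The same idea shows that distinct Doppler differences and sufficiently dense sampling give noiseless recovery at any center frequency.

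## Appendix A: Proof of the Main Theorem

### 1. Proof of Lemma 1

By (A2), we can fix $h>0$ so small that the numbers $z_j=e^{-\mathrm ih\dot\tau_j(s_0)}$ are distinct. Put

$$
t_q=s_0+qh/\omega,\qquad q=0,\dots,n-1.
$$

These points lie in $S$ for large $\omega$. Since $a_j$ is positive and continuous, the definition of $\dot\tau_j(s_0)$ gives

$$
\frac{g_j(\omega,t_q)}{g_j(\omega,s_0)}
=\frac{a_j(t_q)}{a_j(s_0)}\,e^{-\mathrm i\omega[\tau_j(s_0+qh/\omega)-\tau_j(s_0)]}
\;\longrightarrow\;z_j^{\,q}\qquad(\omega\to\infty). \tag{8}
$$

The limit matrix has the Vandermonde determinant $\prod_{j<j'}(z_{j'}-z_j)\ne0$. The matrix on the left of (8) is $\mathbf G(\omega,\mathbf t)$ with its columns rescaled. Hence $\det\mathbf G(\omega,\mathbf t)\ne0$ for all $\omega$ at least some $\omega_0>0$.

For each such $\omega$, the determinant is continuous in $\mathbf t$. Once $P$ is large, it therefore remains non-zero when each $t_q$ is moved to the nearest slow-time sample. ∎

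### 2. Proof of Theorem 2

Every $\omega_m$ is at least $\omega_0$. Take $P$ large enough that Lemma 1 applies at all $M$ of these frequencies.

Suppose $\mathbf F\mathbf v=\mathbf 0$, and fix $j$. Choose $m$ with $\nu_m\in\Omega_j$, and slow-time samples $\mathbf t$ for which $\mathbf G(\omega_m,\mathbf t)$ is invertible. By (4), the corresponding $n$ rows of $\mathbf F\mathbf v=\mathbf 0$ read

$$
\mathbf G(\omega_m,\mathbf t)\,\big[b_{j'}(\nu_m)\,v_{j'}\big]_{j'}=\mathbf 0. \tag{9}
$$

Thus $b_j(\nu_m)v_j=0$, and so $v_j=0$. Since $j$ was arbitrary, $\mathbf F$ is injective. Hence $\boldsymbol\rho^\star$ is the only feasible point of $\mathrm P_1$, $\mathrm P_2$ and $\mathrm P_3$. ∎

*Remark.* For unsampled data, (A1) can be replaced by positivity of the Lebesgue integrals $\int_\Omega|b_j|^2\,d\nu$. Suppose (3), with coefficients $v_j$, vanishes almost everywhere. By continuity in $s$, for almost every $\nu$ it vanishes for all $s$. Choose such a $\nu$ with $b_j(\nu)\ne0$, and apply (9) at the frequency $\omega_c+\nu$.

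## Appendix B: Proof of Theorem 3

Apply Lemma 1 at the single frequency $\omega_0$. This gives $P_0$ such that every grid with $P\ge P_0$ contains a tuple $\mathbf t$ with $\det\mathbf G(\omega_0,\mathbf t)\ne0$. Fix such a tuple. Expanding the determinant and collecting equal exponents gives

$$
\det\mathbf G(\omega,\mathbf t)=\sum_{r=1}^{L}\kappa_r e^{-\mathrm i\omega T_r},\qquad 1\le L\le n!. \tag{10}
$$

Here the $\kappa_r$ are non-zero and independent of $\omega$. The $T_r$ are distinct real numbers with $|T_r|\le T:=n\max_{j,s}|\tau_j(s)|$.

Choose $M_0$ so that, for $M\ge M_0$, the step $\delta=B/M$ satisfies $\delta T<\pi$ and each $\Omega_j$ contains $n!$ consecutive samples. This choice does not depend on $\omega_c$, $P$ or $\mathbf t$. The numbers $e^{-\mathrm i\delta T_r}$ are then distinct.

If (10) vanished at $\omega,\omega+\delta,\dots,\omega+(L-1)\delta$, the invertible Vandermonde matrix $[e^{-\mathrm iq\delta T_r}]_{q,r}$ would annihilate the non-zero vector $[\kappa_re^{-\mathrm i\omega T_r}]_r$. This is impossible. Hence, for any $\omega_c$, each $\Omega_j$ contains a sample $\nu_m$ for which $\mathbf G(\omega_m,\mathbf t)$ is invertible. Equation (9) now gives injectivity. ∎

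## Appendix C: Proof of Theorem 4

Appendices A and B apply to any finite family of positive continuous $a_j$ and continuously differentiable $\tau_j$ satisfying (A1) and (A2). Merge the $N$ identical diagonal columns into one column, with delay zero and coefficient $\operatorname{Tr}[\boldsymbol\rho]$. The off-diagonal rates at $s_0$ are non-zero, because they are distinct and $\dot\tau_{(k',k)}=-\dot\tau_{(k,k')}$. Thus the merged family satisfies (A2).

By Theorem 3, the kernel of $\mathbf F$ consists exactly of the diagonal matrices $\mathbf E$ with trace zero. The feasible points of $\mathrm P_3$ are the matrices $\boldsymbol\rho^\star+\mathbf E\succeq0$. They have equal trace, so all are optimal.

Suppose (6) holds. Segments of lengths $|\tilde\rho_k|$ then form a closed, possibly degenerate, planar polygon. Equivalently, some vector $\mathbf u$ with all $|u_k|=1$ satisfies $\tilde{\boldsymbol\rho}^H\mathbf u=0$. For a feasible point,

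$$
\mathbf u^H(\boldsymbol\rho^\star+\mathbf E)\mathbf u=\operatorname{Tr}[\mathbf E]=0.
$$

Positive semi-definiteness gives $\mathbf 0=(\boldsymbol\rho^\star+\mathbf E)\mathbf u=\mathbf E\mathbf u$. Hence $\mathbf E=\mathbf 0$.

Suppose instead that (6) fails, say at $k=1$. Write $r_k=|\tilde\rho_k|$, $\sigma=\sum_{k>1}r_k$ and $\varepsilon=r_1-\sigma>0$. Conjugation by a diagonal unitary matrix preserves our description of the feasible set, so we may take $\tilde{\boldsymbol\rho}=(r_1,-r_2,\dots,-r_N)^T$. Let $\mathbf w=(\sigma,-r_2,\dots,-r_N)^T$, let $\mathbf e_k$ be the coordinate vectors, and set

$$
\mathbf X=\mathbf w\mathbf w^T+\varepsilon\sum_{k>1}r_k(\mathbf e_1-\mathbf e_k)(\mathbf e_1-\mathbf e_k)^T\succeq0.
$$

This matrix has the same off-diagonal entries as $\boldsymbol\rho^\star$, and its trace is $\operatorname{Tr}[\boldsymbol\rho^\star]-\varepsilon^2$. Therefore $\mathbf X+\varepsilon^2\mathbf e_1\mathbf e_1^T$ and $\mathbf X+\varepsilon^2\mathbf e_2\mathbf e_2^T$ are two distinct solutions. ∎

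## Appendix D: Proof of Lemma 5

Identify the ground plane with $\mathbb C$, and let $\ell_x(s)$ be the distance from $x=|x|e^{\mathrm i\alpha}$ to $\boldsymbol\gamma_1(s)$. Then

$$
\ell_x(s)^2=R^2+Z^2+|x|^2-2R|x|\cos(s-\alpha).
$$

The function $\ell_0$ is constant. For $0<|x|<R$, the complex zeros of $\ell_x^2$ are simple and equal $\alpha\pm\mathrm i\beta$ modulo $2\pi$, where

$$
\cosh\beta=\frac{R^2+Z^2+|x|^2}{2R|x|}>1.
$$

This ratio is strictly decreasing in $|x|$ on $(0,R)$. Different points $x$ therefore have disjoint zero sets.

Suppose a finite sum $\sum_x\kappa_x\ell_x$ is constant on an interval, and fix $x\ne0$. Continue the identity analytically along a loop enclosing one zero of $\ell_x^2$ and no other zero of any of the squared distances. This reverses the sign of $\ell_x$ and leaves the other terms unchanged. Hence $\kappa_x=0$.

With $\zeta=e^{-\mathrm i\pi/4}$, we have

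$$
c_0\big(\tau_{(k,k')}-\tau_{(l,l')}\big)=\ell_{x_k}+\ell_{\zeta x_{l'}}-\ell_{x_l}-\ell_{\zeta x_{k'}}+\text{constant}.
$$

If this function is constant, the coefficients cancel at every non-zero point. Since they sum to zero, they also cancel at the origin. Thus $\{x_k,\zeta x_{l'}\}=\{x_l,\zeta x_{k'}\}$ as multisets. Either $(k,k')=(l,l')$, or $x_k=\zeta x_{k'}$ and $x_l=\zeta x_{l'}$. Since $\zeta\notin\mathbb Q(\mathrm i)$, the second case forces all four pixels to be the origin, and again $(k,k')=(l,l')$.

For $j\ne j'$, the real-analytic function $\dot\tau_j-\dot\tau_{j'}$ is therefore not identically zero. It has finitely many zeros on $S$, and (A2) follows. ∎
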